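# Error Amplification in Cold-Start Life-Cycle Generation: A Two-Fifths Law for Bass Curves and a Logarithmic Law for Random Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** A recursive cold-start forecaster treats each value it generates as evidence about the new product, so it learns from its own errors. We ask how much a per-period generation error is amplified over a life-cycle of $T$ periods when the updating is exactly Bayesian. **Methodology/results:** We determine the worst-case amplification, up to constants, for smooth parametric life-cycle families. For Bass curves with three unknown parameters it is $T^{2/5}$ before launch. In general it is $T^{\alpha/(2\alpha+1)}$, where $\alpha>0$ is the order at which the last unknown parameter becomes visible after launch, and it is $\log T$ when $\alpha=0$. Bounds based on contraction or on the entropy chain rule give $\sqrt T$ at best. Generating the periods in uniformly random order reduces the amplification to $O(\log T)$ for *every* life-cycle distribution. This rate is minimax optimal among ordering rules, and for average marginal error so is our leading constant. **Managerial implications:** For these families, chronological generation has a horizon-uniform guarantee only after a fixed fraction of the life-cycle has been observed. Before then, knowing the curve's shape or changing the generation order removes the polynomial growth.

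## 1. Introduction

Launch decisions depend on the whole life-cycle of a product, and they are made when little of that life-cycle has been seen. Generative forecasters supply the missing trajectories by simulation. The Conditional Diffusion Life-cycle Forecaster (CDLF) of Zhou et al. (2026) samples the next outcome, feeds it to a recurrent state, and repeats. The same recursion absorbs real observations when they arrive.

This shared recursion creates a tension. Early sales must have a lasting effect on the forecast, because they reveal what kind of product has been launched. During simulation, however, the recursion cannot tell evidence from generation error.

### 1.1. From forecasters that forget to forecasters that learn

Zhou et al. prove a horizon-uniform error bound with factor $1/(1-\kappa)$, where $\kappa<1$ is a stability margin that makes the recursion forget its past. Proposition 1 below shows that such a recursion can approximate persistent product heterogeneity only if this factor is at least of order $\sqrt T$. Pinsker's inequality gives the same order with no stability assumption. Neither bound identifies the true cost of learning, which leads to our question:

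*If a forecaster learns from the launch prefix exactly as it should, how much must it amplify its own generation errors?*

### 1.2. A sharp amplification law and a change of generation order

We first bound the amplification by the forecaster's learning curve. We then prove matching lower bounds for parametric life-cycles. For the Bass model, a per-period error $\varepsilon$ causes a worst-case pre-launch error of order
$$\min\{1,\ \varepsilon T^{2/5}\}.$$
The loss arises because early periods reveal market saturation slowly, so a small distortion there is extrapolated into a large one.

This suggests generating the periods in an order that reveals the life-cycle quickly. A uniformly random order does so for every target distribution, and its error is $O(\varepsilon\log T)$.

Section 2 discusses earlier work, and Section 3 defines the errors. Section 4 states the results, Section 5 applies them, and Section 6 concludes. All proofs are in the Online Appendix.

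## 2. Related Work

Three bodies of work bear on the question.

### 2.1. Learning Product Life-Cycles

The Bass (1969) curve is a standard basis for Bayesian launch forecasts (Lenk and Rao 1990), and its early estimates are known to be unstable (Van den Bulte and Lilien 1997). Baek et al. (2021) show that unbiased estimation of a market size $N$ needs order $N^{2/3}$ adoptions when the other rates are known. Their threshold has the exponent of our case $\alpha=1$. These papers study estimation from real data. We show how slow learning governs the error of a forecaster running on its own samples.

### 2.2. Error Propagation in Recursive Generation

The closest result is Theorem 1 of Zhou et al. (2026). Contraction is known to limit memory (Miller and Hardt 2019, Song 2026) and to imply concentration (Djellout et al. 2004). Proposition 1 applies the latter argument.

Without contraction, the usual route is to bound a divergence between whole trajectories (Foster et al. 2024, Rohatgi et al. 2025), which here gives $\varepsilon\sqrt T$. We instead apply an entropy inequality separately at each dyadic time scale. Related multiscale arguments appear in generalization bounds (Asadi et al. 2018) and across the noise levels of a diffusion model (Oko et al. 2023).

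### 2.3. Predictive Resampling and Generation Order

Simulating from a Bayesian predictive rule is known as predictive resampling (Fong et al. 2023, Ye and Namkoong 2024). Cho and Lee (2026) bound the displacement of a resampled statistic by a harmonically weighted sum of its own drifts. Our bounds start from one-step accuracy and compare the output with a target law.

Random-order generation is due to earlier work, including Uria et al. (2014). Zhang et al. (2026) study order through the trajectory divergence. Shi et al. (2026) find experimentally that scattered orders reduce error accumulation in images. We know of no earlier proof of a distribution-free logarithmic bound.

**Table 1.** Pre-launch amplification of a per-period error.

| Analysis | Target | Order | Amplification |
|---|---|---|---|
| Chain rule and Pinsker | Any | Any | $O(\sqrt T)$ |
| Stability margin | Close to a Bass mixture | Chronological | Bound no better than $\sqrt T$ |
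| Theorem 2 | Bass mixture | Chronological | $\Theta(T^{2/5})$ |
| Theorem 3 | Any | Random | $O(\log T)$, minimax optimal |

## 3. Problem Formulation

Fix the product's static descriptors and reference set. Let $P$ be the resulting law of the normalized outcomes $x_{1:T}\in[0,1]^T$, with one-step conditionals $P_t(\cdot\mid x_{1:t-1})$. At forecast origin $t_0$, the prefix $x_{1:t_0-1}$ is drawn from $P$. Later periods are generated from kernels $Q_t$, giving a joint law $Q$. The generator is **$\varepsilon$-accurate** if
$$
\mathrm{KL}\big(Q_t(\cdot\mid x_{1:t-1})\,\|\,P_t(\cdot\mid x_{1:t-1})\big)\le\varepsilon^2 \tag{1}
$$
for all $t\ge t_0$ and all histories. In CDLF terms, the state update is exact and only the generative head errs.

The cumulative adoption curve is $S=(S_\tau)_{\tau\le T}$, where $S_\tau=T^{-1}\sum_{t\le\tau}x_t$. We use the **curve error** and the **marginal error**
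$$
\begin{aligned}
\mathcal E(Q)&=\mathbb E\,W_1\big(\mathrm{Law}_Q(S\mid x_{1:t_0-1}),\ \mathrm{Law}_P(S\mid x_{1:t_0-1})\big),\\
\mathcal M(Q)&=\max_{\tau\ge t_0}\mathbb E\,W_1\big(\mathrm{Law}_Q(x_\tau\mid x_{1:t_0-1}),\ \mathrm{Law}_P(x_\tau\mid x_{1:t_0-1})\big).
\end{aligned}
$$
Here $W_1$ is the 1-Wasserstein distance, with the maximum norm on curves. The **amplification** of an error is the supremum of its ratio to $\varepsilon$, over all $\varepsilon>0$ and all $\varepsilon$-accurate generators.

Zhou et al. measure one-step accuracy in $W_1$. Condition (1) implies $W_1$-accuracy $\varepsilon$, and convexity shows that $\mathcal M$ is at most their error $\overline\Delta$. Our lower bounds therefore hold in their metrics.

For count outcomes on a fixed grid with probabilities bounded below, $\mathrm{KL}\le\chi^2\le CW_1^2$. The two accuracy notions are then equivalent. For continuous outcomes, our upper bounds require (1).

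## 4. Methodology

### 4.1. Overview

A Gaussian example shows the mechanism. Let $x_t=\theta g_t+\zeta_t$, where $g_t=(t/T)^\alpha$, $\alpha>0$, and $\theta,\zeta_1,\zeta_2,\dots$ are independent standard normals. The posterior mean of $\theta$ responds to a surprise in period $t$ with gain
$$k_t=\frac{g_t}{1+\sum_{s\le t}g_s^2}.$$
Adding a constant $\varepsilon$ to every generated value shifts the expected final posterior mean by $\varepsilon\sum_tk_t$. The gain has order $g_t$ until
$$t_*=T^{2\alpha/(2\alpha+1)},$$
and order $1/(tg_t)$ afterwards. The shift therefore has order $\varepsilon\sqrt{t_*}$. Below we obtain this rate for nonlinear curves, non-conjugate priors, and errors that depend arbitrarily on the history.

### 4.2. Life-Cycle Families

A product has a type $\theta\sim\pi$ in a compact set $\Theta\subset\mathbb R^d$. Given $\theta$, its outcomes are independent with means $\mu_t(\theta)=\mu(\theta,t/T)$. Thus the shape of the life-cycle and the noise per period stay fixed as $T$ grows.

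**Assumption 1.** There are $K\ge1$ and exponents $0\le\alpha_1<\dots<\alpha_d=\alpha$ such that:

1. Given $\theta$, $x_t$ has density $\ell(\cdot\,;\mu_t(\theta))$ with respect to a probability measure on $[0,1]$, where $\ell\ge1/K$ and $|\ell(x;u)-\ell(x;u')|\le K|u-u'|$.
2. For all $\theta,\theta'\in\Theta$ and $s\in(0,1]$,
$$\Big|\mu(\theta,s)-\mu(\theta',s)-\sum_{j=1}^d(\theta_j-\theta_j')s^{\alpha_j}\Big|\le K|\theta-\theta'|\,s^{\alpha+1}.$$
3. The prior $\pi$ dominates a positive multiple of Lebesgue measure on some cube in $\Theta$.

Condition 2 uses the leading coefficients of the curve at launch as its parameters. The last of them enters at order $s^\alpha$.

### 4.3. Random-Order Generation

Suppose the generator can produce any period given any set of previously generated periods. It is $\varepsilon$-accurate if (1) holds for each such conditional. **Random-order generation** draws a fresh uniform permutation $\sigma$ and generates $x_{\sigma_1},x_{\sigma_2},\dots$ in turn. After $n$ steps it estimates the cumulative curve by
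$$\widehat S^{\,n}_\tau=\frac1n\sum_{i\le n}x_{\sigma_i}\mathbf 1\{\sigma_i\le\tau\},$$
so that $\widehat S^{\,T}=S$.

### 4.4. Theoretical Analysis

We first record the limit of the stability approach. Consider a recursion $x_t\sim p(\cdot\mid h_{t-1})$, $h_t=f(h_{t-1},x_t)$, with fixed $h_0$ and outcomes in $[0,1]$. Following Zhou et al., suppose that
$$
\begin{aligned}
W_1\big(p(\cdot\mid h),p(\cdot\mid h')\big)&\le L_P\|h-h'\|,\\
\|f(h,x)-f(h',x')\|&\le\rho\|h-h'\|+L_x|x-x'|,
\end{aligned}
$$
where $\rho<1$ and $\kappa=L_PL_x/(1-\rho)<1$.

**Proposition 1 (Cost of a Stability Margin).** *Under Assumption 1 there is $c>0$ such that, for $t_0=1$ and all large $T$, the law $\widetilde P$ of every such recursion satisfies*
$$\mathcal E(\widetilde P)\ge c-\frac{1}{2(1-\kappa)\sqrt T}.$$

Our replacement for the margin is a learning curve. Let $\|X\|_\psi=\inf\{v>0:\mathbb E_Pe^{X^2/v^2}\le2\}$ be the sub-Gaussian norm. For a statistic $F$ of the trajectory, define
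$$R_F(t)=\inf_{\widehat F}\big\|F-\widehat F(x_{1:t-1})\big\|_\psi .$$
This measures how well $F$ can be predicted from $t-1$ *real* observations.

**Theorem 1 (Learning-Curve Bound).** *There is a universal constant $C$ such that, for every law $P$ on sequences in a standard Borel space, every $\varepsilon$-accurate generator, and every bounded $F$,*
$$|\mathbb E_QF-\mathbb E_PF|\le C\varepsilon\sum_{t\in\{t_0,2t_0,4t_0,\dots\},\ t\le T}\sqrt t\,R_F(t).$$

The next theorem shows that this bound is sharp for life-cycle families. Define
$$
\Lambda(T,t_0)=\begin{cases}1+\log(T/t_0),&\alpha=0,\\[2pt] \big(T/\max\{t_0,t_*\}\big)^{\alpha},&\alpha>0.\end{cases}
$$

**Theorem 2 (Chronological Amplification).** *Under Assumption 1, the following hold for both $\mathcal E$ and $\mathcal M$, with positive constants independent of $T$, $t_0$, and $\varepsilon$.*

1. *Every $\varepsilon$-accurate generator has error at most $C\varepsilon\Lambda(T,t_0)$. This holds uniformly over all priors on $\Theta$.*
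2. *For large $T$ and $t_0\le c_0T$, the amplification is at least $c\Lambda(T,t_0)$.*
3. *For $\alpha>0$, large $T$, $t_0\le t_*$, and every $\varepsilon>0$, the worst-case error has order*
$$\min\{1,\ \varepsilon T^{\alpha/(2\alpha+1)}\}.$$

For $\alpha>0$ there are three phases. A prefix shorter than $t_*$ leaves the order of amplification unchanged. A longer prefix reduces it like $(T/t_0)^\alpha$. It stays bounded exactly when $t_0/T$ stays away from zero.

**Theorem 3 (Random-Order Amplification).** *Let $t_0=1$. In parts 1 and 2, let $P$ be any law on $[0,1]^T$ and let $Q$ come from $\varepsilon$-accurate random-order generation.*

1. *For a universal $C$ and all $n\le T$,*
$$W_1\big(\mathrm{Law}_Q\widehat S^{\,n},\mathrm{Law}_PS\big)\le C\varepsilon(1+\log n)+Cn^{-1/2}\mathbf 1\{n<T\}.$$
*In particular, $\mathcal E(Q)\le C\varepsilon(1+\log T)$.*
2. *The average marginal error in total variation satisfies*
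$$\frac1T\sum_{t=1}^T\mathrm{TV}(\mathrm{Law}_Q\,x_t,\mathrm{Law}_P\,x_t)\le\frac{\varepsilon}{\sqrt2}\Big(\log T+\frac52\Big).$$
3. *There are laws for which $\mathcal E$ and the error in part 2 have amplification at least $(1-o(1))(\log T)/\sqrt2$ under every ordering rule, including adaptive rules. For every fixed order and large $T$, there is a law for which both amplifications are at least $c\sqrt T$.*

An observed prefix is handled by applying the theorem to the conditional law of the remaining periods. For $\varepsilon\le1/2$, stopping at $n=\min\{T,\lceil\varepsilon^{-2}\rceil\}$ gives curve error $O(\varepsilon\log(1/\varepsilon))$. This bound is uniform in the horizon and needs no stability assumption.

## 5. Analytical Studies

### 5.1. Study 1: Bass Life-Cycles

Let $\mu=N'$, where
$$N'=(p+qN/m)(m-N),\qquad N(0)=0.$$
Here $m$ is market potential, and $p$ and $q$ are the innovation and imitation rates. The unknown parameters have a positive continuous prior density on a compact box of positive values on which $\mu<1$. Outcomes are $\mathrm{Binomial}(M,\mu_t)/M$ for a fixed $M$.

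**Corollary 1 (Two-Fifths Law).** *The pre-launch amplification has the order shown in Table 2. In the first row, the lower bound is attained by the bias of total adoption $S_T$.*

**Table 2.** Effect of pre-launch knowledge.

| Known before launch | $\alpha$ | Amplification | $t_*$ |
|---|---|---|---|
| None of $m,p,q$ | 2 | $T^{2/5}$ | $T^{4/5}$ |
| Initial sales level and slope | 2 | $T^{2/5}$ | $T^{4/5}$ |
| Exactly one of $m,p,q$ | 1 | $T^{1/3}$ | $T^{2/3}$ |
| The shape $(p,q)$ | 0 | $\log T$ | $1$ |

The second and fourth rows each leave one parameter unknown, yet their rates differ polynomially. Descriptors that fix the shape protect the simulation far more than descriptors that fix the initial trend.

### 5.2. Study 2: Adoption with an Unknown Conversion Rate

Let $\theta\sim\mathrm{Beta}(\beta,\beta)$, and let the $x_t$ be independent Bernoulli($\theta$) variables given $\theta$. The exact forecaster is a Pólya urn. Its periods are exchangeable, so no ordering rule can help. A small upward bias at step $n$ is retained with weight $1/(2\beta+n)$, and these weights sum to a logarithm. Appendix C shows that $\beta=\log T$ attains the constant in Theorem 3. For average marginal error, this simple model is therefore asymptotically as hard as any distribution generated in random order.

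## 6. Concluding Remarks

A cold-start forecaster amplifies its errors at a rate set by how slowly its own samples reveal the life-cycle. For Bass curves in calendar order, that rate is $T^{2/5}$. Random order makes it at most logarithmic for every target.

These are worst-case results at a given one-step accuracy, and we report no experiments. A random-order model must learn more conditionals, so its $\varepsilon$ may be larger. Two questions remain: whether Theorem 2(1) holds for continuous outcomes under $W_1$-accuracy alone, and how errors in the state update change the exponents.

---

# Online Appendix

Unmarked expectations and norms are under $P$, extended to include $\theta$ or $\sigma$ where present. Write $\mathbb E_t=\mathbb E[\,\cdot\mid x_{1:t}]$. Constants $c,C>0$ may change between lines but never depend on $T$, $t_0$, or $\varepsilon$.

We use the following standard facts (Vershynin 2018, Section 2.5; Hoeffding 1963).

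- Conditional expectation does not increase the norm $\|\cdot\|_\psi$, and $\|X\|_8\le C\|X\|_\psi$.
- If $\mathbb EX=0$, then $\log\mathbb Ee^{\lambda X}\le C\lambda^2\|X\|_\psi^2$ for all real $\lambda$.
- The largest absolute partial sum of $n$ independent centered variables bounded by $B$ has $\psi$-norm at most $CB\sqrt n$.

## A. Proof of Theorem 1

The Donsker–Varadhan inequality states that $\lambda\mathbb E_QX\le\log\mathbb Ee^{\lambda X}+\mathrm{KL}(Q\|P)$. By (1) and the chain rule, the laws of $x_{1:n}$ have divergence at most $n\varepsilon^2$. Optimizing over $\lambda$ shows that every centered function $X$ of $x_{1:n}$ satisfies
$$|\mathbb E_QX|\le C\varepsilon\sqrt n\,\|X\|_\psi. \tag{A.1}$$

Put $n_j=\min\{2^jt_0-1,T\}$ and $X_j=\mathbb E_{n_{j+1}}F-\mathbb E_{n_j}F$. Since $P$ and $Q$ agree on the prefix,
$$\mathbb E_QF-\mathbb EF=\sum_{j:\,n_j<T}\mathbb E_QX_j.$$
Let $t=n_j+1=2^jt_0$. Subtracting any $\widehat F(x_{1:t-1})$ from $F$ leaves $X_j$ unchanged, so $\|X_j\|_\psi\le2R_F(t)$. Apply (A.1) with $n=n_{j+1}\le2t$ and sum over $j$. $\square$

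## B. Proof of Theorem 2

Define
$$r_t=\min\{1,\ t^{-1/2}(T/t)^\alpha\}.$$
Then $r_t\ge t^{-1/2}$, and $r_t=T^\alpha t^{-\alpha-1/2}$ for $t\ge t_*$.

### B.1. Lemmas for the Proof of Theorem 2

The first two lemmas identify $r_t$ as the learning curve. The third shows that learning is spread over many small forecast revisions. The fourth tilts each revision in the same direction.

**Lemma 1 (Estimation).** *For each $t\le T$ there is an estimator $\hat\theta_t(x_{1:t-1})\in\Theta$ such that, for every prior,*
$$\big\||\hat\theta_t-\theta|\big\|_\psi\le Cr_t,\qquad\|\mu_t(\hat\theta_t)-\mu_t(\theta)\|_\psi\le Ct^{-1/2}.$$

*Proof.* For $u\in(0,1]$, set $|\delta|_u=(\sum_j\delta_j^2u^{2\alpha_j})^{1/2}$. By this definition and Assumption 1(2),
$$u^\alpha|\delta|\le|\delta|_u,\qquad|\mu(\theta,s)-\mu(\theta',s)|\le C|\theta-\theta'|_u\quad(s\le u).$$
Since $\Theta$ is bounded, it suffices to show
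$$\big\||\hat\theta_t-\theta|_{t/T}\big\|_\psi\le Ct^{-1/2}. \tag{B.1}$$

Let $n=\lfloor\eta t\rfloor$ and $u=n/T$, where $\eta\in(0,1/2)$ is a constant chosen below. Put $v_i=((i/n)^{\alpha_j})_{j\le d}$ and $\Gamma_n=n^{-1}\sum_{i\le n}v_iv_i^\top$. As $n\to\infty$, $\Gamma_n$ converges to the Gram matrix of the linearly independent functions $s^{\alpha_j}$ on $[0,1]$. Hence $\|\Gamma_n^{-1}\|\le C$ for $n\ge n_0$. If $n<n_0$, then $t$ is bounded and any fixed point of $\Theta$ satisfies (B.1).

For $n\ge n_0$, define the least-squares map $B(y)=\Gamma_n^{-1}n^{-1}\sum_{i\le n}v_iy_i$, and write $\mu(\theta)=(\mu_i(\theta))_{i\le n}$. Assumption 1(2) gives
$$B(\mu(\theta))-B(\mu(\theta'))=\big((\theta_j-\theta'_j)u^{\alpha_j}\big)_{j\le d}+e,$$
where $|e|\le C|\theta-\theta'|u^{\alpha+1}\le C\eta|\theta-\theta'|_u$ and $C$ does not depend on $\eta$. Fix $\eta$ with $C\eta\le1/2$.

Let $\hat\theta_t$ be a measurable minimizer of $|B(x)-B(\mu(\cdot))|$ over $\Theta$. Then
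$$|\hat\theta_t-\theta|_u\le2|B(\mu(\hat\theta_t))-B(\mu(\theta))|\le4|B(x-\mu(\theta))|.$$
Given $\theta$, each coordinate of $B(x-\mu(\theta))$ is an average of $n$ independent bounded centered variables. The right side therefore has $\psi$-norm at most $Cn^{-1/2}$. Since $t\le2n/\eta$, (B.1) follows. $\square$

For the lower bounds, take $T$ large and set
$$\tau=\lfloor T/(2K)\rfloor,\qquad Y=S_\tau,\qquad G(\theta)=\mathbb E[Y\mid\theta].$$
Let $e_d$ be the last coordinate vector. If $h>0$ and $\theta,\theta+he_d\in\Theta$, Assumption 1(2) gives $\mu(\theta+he_d,s)-\mu(\theta,s)\ge hs^\alpha/2$ for $s\le1/(2K)$. Thus
$$G(\theta+he_d)-G(\theta)\ge ch. \tag{B.2}$$
The choice of $\tau$ enters below only through (B.2), on the cube of Assumption 1(3). Define
$$V_t=\mathbb E(Y-\mathbb E_{t-1}Y)^2,\qquad D_t=\mathbb E_tY-\mathbb E_{t-1}Y.$$

**Lemma 2 (Remaining uncertainty).** *We have $V_t\le Cr_t^2$ for all $t\le T$. There is $c_1>0$ such that $V_t\ge cr_t^2$ for $t\le c_1T$.*

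*Proof.* The function $G$ is Lipschitz, and $\|Y-G(\theta)\|_2\le T^{-1/2}$. Predicting $Y$ by $G(\hat\theta_t)$ gives the upper bound.

For the lower bound, let $h=\eta r_t$, where $\eta$ is a small constant below half the side of the cube. Take $\theta$ in the half of the cube with smaller last coordinate, and put $\theta'=\theta+he_d$. By Assumption 1(1),
$$\mathrm{KL}\big(\ell(\cdot;u)\,\|\,\ell(\cdot;u')\big)\le\chi^2\le K^3|u-u'|^2.$$
The laws of $x_{1:t-1}$ under $\theta$ and $\theta'$ therefore have divergence at most $Cth^2(t/T)^{2\alpha}\le C\eta^2$. For small $\eta$, their total variation distance is at most $1/2$. Every estimator $\widehat G(x_{1:t-1})$ then satisfies
$$\mathbb E_\theta(\widehat G-G(\theta))^2+\mathbb E_{\theta'}(\widehat G-G(\theta'))^2\ge\tfrac14\big(G(\theta')-G(\theta)\big)^2\ge ch^2.$$
Integrating over the half-cube gives $\|\widehat G-G(\theta)\|_2\ge cr_t$. Taking $\widehat G=\mathbb E_{t-1}Y$ yields $\sqrt{V_t}\ge cr_t-T^{-1/2}$. For $t\le c_1T$ we have $T^{-1/2}\le\sqrt{c_1}\,r_t$, so a small $c_1$ completes the proof. $\square$

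**Lemma 3 (Many small revisions).** *There are an integer $L\ge2$ and $c_0\in(0,1/L]$ such that, for all integers $n\in[t_*,c_0T]$,*
$$c\sqrt n\,r_n\le\sum_{n\le t<Ln}\|D_t\|_1\le\sum_{n\le t<Ln}\|D_t\|_2\le C\sqrt n\,r_n.$$

*Proof.* For $t>\tau$, $D_t=0$. For $t\le\tau$, put $H(\theta)=T^{-1}\sum_{t<s\le\tau}\mu_s(\theta)$, so that
$$D_t=T^{-1}(x_t-\mathbb E_{t-1}x_t)+(\mathbb E_t-\mathbb E_{t-1})H.$$
Bayes' rule gives
$$(\mathbb E_t-\mathbb E_{t-1})H=\left.\frac{\mathrm{Cov}_{t-1}\big(H,\ell(y;\mu_t(\theta))\big)}{\mathbb E_{t-1}\ell(y;\mu_t(\theta))}\right|_{y=x_t}.$$
The function $H$ is Lipschitz. By Assumption 1(1) and Cauchy–Schwarz, the absolute value of this expression is at most
$$C\big(\mathbb E_{t-1}|\theta-\hat\theta_t|^2\big)^{1/2}\big(\mathbb E_{t-1}|\mu_t(\theta)-\mu_t(\hat\theta_t)|^2\big)^{1/2}.$$
Lemma 1 and Jensen's inequality bound the $L^8$ norms of the two factors by $Cr_t$ and $Ct^{-1/2}$. Also $1/T\le r_t/\sqrt t$. Hence
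$$\|D_t\|_4\le Cr_t/\sqrt t, \tag{B.3}$$
which gives the upper bound for any fixed $L$.

Set $c_0=\min\{c_1,1/L\}$. Since $r_{Ln}^2\le r_n^2/L$, Lemma 2 gives
$$\sum_{n\le t<Ln}\mathbb ED_t^2=V_n-V_{Ln}\ge(c-C/L)r_n^2,$$
with $c$ and $C$ independent of $L$. Fix $L\ge2C/c$. Hölder's inequality and (B.3) now give, with all sums over $n\le t<Ln$,
$$\sum\mathbb E|D_t|\ge\frac{(\sum\mathbb ED_t^2)^{3/2}}{(\sum\mathbb ED_t^4)^{1/2}}\ge\frac{c\,r_n^3}{r_n^2/\sqrt n}=c\sqrt n\,r_n.\qquad\square$$

**Lemma 4 (Tilting).** *For every $J\subset\{t_0,\dots,T\}$ and $\varepsilon\le1$, some $\varepsilon$-accurate generator satisfies*
$$\mathbb E_QY-\mathbb EY\ge\frac\varepsilon2\sum_{t\in J}\Big(\|D_t\|_1-(e^{|J|\varepsilon^2}-1)^{1/2}\|D_t\|_2\Big).$$

*Proof.* Let $\xi_t=\frac12(\operatorname{sgn}D_t-\mathbb E_{t-1}\operatorname{sgn}D_t)$. Set $dQ_t=(1+\varepsilon\xi_t)\,dP_t$ for $t\in J$, and $Q_t=P_t$ otherwise. Since $|\xi_t|\le1$ and $\mathbb E_{t-1}\xi_t=0$, these are probability kernels with $\mathrm{KL}\le\chi^2\le\varepsilon^2$.

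Let $Z_t$ be the density of $Q$ with respect to $P$ on $x_{1:t}$. Then $\mathbb EZ_t=1$ and $\mathbb EZ_t^2\le(1+\varepsilon^2)^{|J|}$. Since $\mathbb E_{t-1}[\xi_tD_t]=\frac12\mathbb E_{t-1}|D_t|$,
$$\mathbb E_QY-\mathbb EY=\sum_t\mathbb E_QD_t=\frac\varepsilon2\sum_{t\in J}\mathbb E\big[Z_{t-1}|D_t|\big].$$
Write $Z_{t-1}=1+(Z_{t-1}-1)$ and apply Cauchy–Schwarz. $\square$

### B.2. Proof of Theorem 2

*Part 1.* We have $\sqrt t\,r_t=\min\{\sqrt t,(T/t)^\alpha\}$. For $\alpha=0$ this equals one. For $\alpha>0$ it grows geometrically along dyadic times up to $t_*$ and then decays geometrically. Hence
$$\sum_{t\in\{t_0,2t_0,\dots\},\ t\le T}\sqrt t\,r_t\le C\Lambda(T,t_0). \tag{B.4}$$

By Kantorovich duality, $\mathcal E(Q)$ is the supremum of $\mathbb E_QF-\mathbb EF$ over $F=\phi(x_{1:t_0-1},S)\in[0,1]$, with $\phi$ 1-Lipschitz in $S$. A near-optimal $\phi$ can be chosen measurably in the prefix, because the set of these Lipschitz functions is separable.

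For $t\ge t_0$, predict $F$ by replacing each $x_s$, $s\ge t_0$, with $\mu_s(\hat\theta_t)$. The prediction error is at most
$$\max_k\Big|\frac1T\sum_{s=t_0}^k(x_s-\mu_s(\theta))\Big|+C|\hat\theta_t-\theta|.$$
Thus $R_F(t)\le CT^{-1/2}+Cr_t\le Cr_t$. Theorem 1 and (B.4) bound $\mathcal E$.

For $\mathcal M$, take $F=\phi(x_{1:t_0-1},x_k)\in[0,1]$ with $k\ge t_0$, and put $\widetilde F=\mathbb E_{k-1}F$. Pinsker's inequality gives $|\mathbb E_QF-\mathbb E_Q\widetilde F|\le\varepsilon$. The function $g(\theta)=\mathbb E[F\mid\theta,x_{1:t_0-1}]$ is $C$-Lipschitz in $\theta$. For $t_0\le t\le k$,
$$\widetilde F-g(\hat\theta_t)=\mathbb E_{k-1}[g(\theta)-g(\hat\theta_t)],$$
so $R_{\widetilde F}(t)\le Cr_t$. For $t>k$, $R_{\widetilde F}(t)=0$. Apply Theorem 1 and (B.4) again, noting that $\Lambda\ge1$.

*Parts 2 and 3.* Both errors are at least $\mathbb E_QY-\mathbb EY$.

Suppose $\alpha>0$. Take $n=\max\{t_0,\lceil t_*\rceil\}$, which is at most $c_0T$ for large $T$, and let $J=[n,Ln)$. By Lemmas 3 and 4, there is $c_2>0$ such that
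$$\mathbb E_QY-\mathbb EY\ge c\varepsilon\sqrt n\,r_n\ge c\varepsilon\Lambda(T,t_0)\qquad\text{whenever }\varepsilon\le c_2/\sqrt n.$$
If $t_0\le t_*$, then $\Lambda=\sqrt{t_*}$, so this bound has order one at $\varepsilon=c_2/\sqrt n$. The worst-case error is nondecreasing in $\varepsilon$ and at most one. Together with part 1, this proves part 3.

Suppose $\alpha=0$. Let $J$ be the union of the blocks $[L^it_0,L^{i+1}t_0)$ with $i\ge0$ and $L^it_0\le c_0T$. There are at least $c(1+\log(T/t_0))$ blocks, and each contributes at least $c$ to $\sum_{t\in J}\|D_t\|_1$. Let $\varepsilon\downarrow0$ in Lemma 4. $\square$

## C. Proof of Theorem 3

Let $z_i=(\sigma_i,x_{\sigma_i})$, with $\sigma$ independent of $x$ under $P$. Both laws choose the next index uniformly from those unused. Hence (1) holds for the sequence $(z_i)$.

*Part 1.* We claim that, under $P$,
$$\big\|\,\|\widehat S^{\,k}-S\|_\infty\big\|_\psi\le Ck^{-1/2}\qquad(1\le k\le T). \tag{C.1}$$
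Condition on $x$. A convex function of the sum of $k$ vectors sampled without replacement has expectation at most its expectation under sampling with replacement (Hoeffding 1963; van der Vaart and Wellner 1996, Appendix A.1). It therefore suffices to prove (C.1) for independent uniform indices $\sigma_i$.

Independently set $\sigma_i'=\sigma_i$ with probability $x_{\sigma_i}$, and $\sigma_i'=T+1$ otherwise. On $\{1,\dots,T\}$, the distribution function of $\sigma_i'$ is $S$. The empirical distribution function $F_k$ of the $\sigma_i'$ has conditional mean $\widehat S^{\,k}$ given the $\sigma_i$. Massart (1990) gives $\Pr(\|F_k-S\|_\infty>u)\le2e^{-2ku^2}$, and Jensen's inequality yields (C.1).

For 1-Lipschitz $\phi$, apply Theorem 1 to $z_{1:n}$ and $F=\phi(\widehat S^{\,n})$. Predict $F$ by $\phi(\widehat S^{\,t-1})$ for $t\ge2$, and by a constant for $t=1$. By (C.1), $\sqrt t\,R_F(t)\le C$. The laws of $\widehat S^{\,n}$ under $P$ and $Q$ are therefore within $C\varepsilon(1+\log n)$. If $n<T$, (C.1) adds at most $Cn^{-1/2}$.

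*Part 2.* Choose sets $A_t$ with $Q(x_t\in A_t)-P(x_t\in A_t)$ equal to the marginal total variation distance. Put $y_n=\mathbf 1\{x_{\sigma_n}\in A_{\sigma_n}\}$ and $\bar y_n=n^{-1}\sum_{i\le n}y_i$. We must bound $\mathbb E_Q\bar y_T-\mathbb E\bar y_T$. We perturb the classical reverse-martingale property of sample means.

Let $U_n=\{z_1,\dots,z_n\}$ be the unordered sample. Under $P$, the last draw $z_n$ is uniform on $U_n$ given $U_n$. Define
$$k_n=\mathrm{KL}(\mathrm{Law}_QU_n\,\|\,\mathrm{Law}_PU_n),\qquad b_n=\mathbb E_Q\,\mathrm{KL}\big(\mathrm{Law}_Q(z_n\mid U_n)\,\|\,\mathrm{Unif}(U_n)\big).$$
The pairs $(U_n,z_n)$ and $(U_{n-1},z_n)$ determine each other. Applying the chain rule to each gives $k_n+b_n\le k_{n-1}+\varepsilon^2$. Since $k_0=0$,
$$\sum_{n=2}^Nb_n\le N\varepsilon^2\qquad(2\le N\le T).$$
Let $H=\sum_{n=2}^T1/(n-1)\le1+\log T$. The partial sums of $(b_n)_{n\ge2}$ are dominated by those of $(2\varepsilon^2,\varepsilon^2,\varepsilon^2,\dots)$. Summation by parts gives
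$$\sum_{n=2}^T\frac{b_n}{n-1}\le\varepsilon^2(H+1).$$

Now $\bar y_n-\bar y_{n-1}=(y_n-\bar y_n)/(n-1)$. Pinsker's and Jensen's inequalities give $|\mathbb E_Q(y_n-\bar y_n)|\le\sqrt{b_n/2}$ and $|\mathbb E_Qy_1-\mathbb Ey_1|\le\varepsilon/\sqrt2$. Also $\mathbb Ey_1=\mathbb E\bar y_T$. By Cauchy–Schwarz,
$$
\mathbb E_Q\bar y_T-\mathbb E\bar y_T\le\frac\varepsilon{\sqrt2}+\sum_{n=2}^T\frac{\sqrt{b_n/2}}{n-1}\le\frac\varepsilon{\sqrt2}\Big(1+\sqrt{H(H+1)}\Big)\le\frac\varepsilon{\sqrt2}\Big(\log T+\frac52\Big).
$$

*Part 3.* Both errors are at least the bias of $S_T$. Take the model of Study 2, and let $w_n$ be the $n$th generated value. Whichever period is chosen next, its exact success probability after $n$ draws is
$$m_n=\frac{\beta+\sum_{i\le n}w_i}{2\beta+n}.$$
At step $n$, use the likelihood ratio $1+\eta(w_n-m_{n-1})$ with $0<\eta<1$. For $|u|\le\eta$ we have $(1+u)\log(1+u)-u\le u^2/(2(1-\eta))$. This generator is therefore $\varepsilon$-accurate with $\varepsilon^2=\eta^2/(8(1-\eta))$.

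We have $m_n-m_{n-1}=(w_n-m_{n-1})/(2\beta+n)$ and $S_T-\frac12=(1+2\beta/T)(m_T-\frac12)$. Thus
$$\mathbb E_QS_T-\frac12\ge\eta\sum_{n=1}^T\frac{\mathbb E_Q[m_{n-1}(1-m_{n-1})]}{2\beta+n}.$$
As $\eta\downarrow0$, each numerator tends to its value under $P$. By Jensen's inequality, that value is at least $\mathbb E[\theta(1-\theta)]=\beta/(4\beta+2)$. The amplification is therefore at least
$$\frac{\sqrt2\,\beta}{2\beta+1}\log\Big(1+\frac T{2\beta+1}\Big).$$
Taking $\beta=\log T$ proves the first claim.

For a fixed order, let the first $n$ generated values be independent fair bits, with $n$ odd and $T/4\le n\le T/2$. Let every remaining value equal their majority. Raising each bit's success probability to $(1+\varepsilon)/2$ is $\varepsilon$-accurate. At $\varepsilon=0$, the probability that the majority is one has derivative $n2^{-n}\binom{n-1}{(n-1)/2}\ge c\sqrt T$. At least half the periods copy the majority, which proves the second claim. $\square$

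## D. Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Fix a history up to $s-1$ and two values of $x_s$. Couple the later outcomes optimally at each step. Under this coupling, let $a_t$ and $e_t$ be the expected outcome and state distances. Then $a_s\le1$, $e_{s-1}=0$, and
$$e_t\le\rho e_{t-1}+L_xa_t\quad(t\ge s),\qquad a_t\le L_Pe_{t-1}\quad(t>s).$$
Summing over $s\le t\le T$ gives $(1-\rho)\sum e_t\le L_x\sum a_t$, and hence $\sum a_t\le1+\kappa\sum a_t$.

Each martingale increment of $Y$ under $\widetilde P$ therefore has conditional range at most $1/(T(1-\kappa))$. Consequently,
$$\mathrm{Var}_{\widetilde P}Y\le\frac1{4T(1-\kappa)^2}.$$
Let $y=\mathbb E_{\widetilde P}Y$. The statistic $|Y-y|$ is 1-Lipschitz in $S$. Its mean under $\widetilde P$ is at most $1/(2(1-\kappa)\sqrt T)$. Its mean under $P$ is at least $\mathbb E(Y-y)^2\ge V_1\ge c$, by Lemma 2. $\square$

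*Proof of Corollary 1.* Put $(a,b,\gamma)=(pm,\ q-p,\ q/m)$, so that $N'=a+bN-\gamma N^2$. This change of parameters has a smooth inverse: $m$ is the positive root of the quadratic, $p=a/m$, and $q=\gamma m$. Expanding at launch gives
$$\mu(s)=\theta_1+\theta_2s+\theta_3s^2+O(s^3),\qquad(\theta_1,\theta_2,\theta_3)=\big(a,\ ab,\ \tfrac12ab^2-a^2\gamma\big).$$
Since $a>0$, this triangular map also has a smooth inverse. The unknown parameters in the four rows of Table 2 have the following smooth coordinates.

1. With nothing known, use $(\theta_1,\theta_2,\theta_3)$, with exponents $(0,1,2)$.
2. With $\theta_1$ and $\theta_2$ known, use $\theta_3$, with exponent $2$.
3. With one of $m,p,q$ known, the other two are smooth functions of $(a,b)$. Use $(\theta_1,\theta_2)$, with exponents $(0,1)$.
4. With $p$ and $q$ known, use $\theta_1=pm$, with exponent $0$.

In each case the Taylor remainder divided by $s^{\alpha+1}$ is smooth in the parameters and $s$. It is therefore Lipschitz on the compact parameter set, uniformly in $s$, which gives Assumption 1(2). Condition 3 is preserved by the change of coordinates. Condition 1 holds because $\mu$ stays in a compact subset of $(0,1)$. Theorem 2 now gives the table.

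Finally, $w=\partial N/\partial\gamma$ solves $w'=(b-2\gamma N)w-N^2$ with $w(0)=0$, so $w(1)<0$. For $Y=S_T$, the derivative $\partial G/\partial\theta_3$ is a Riemann sum converging uniformly to $-w(1)/a^2>0$. Thus (B.2) holds on the cube with $\tau=T$ for large $T$, and the lower bound applies to total adoption. $\square$
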